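\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\newcommand{\setC}{\mathbb{C}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{Invariant subspace perturbation at a multiple eigenvalue without the generic condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study, as $t\to0^+$, the invariant subspaces of $A+tD$ that belong to eigenvalues splitting from a multiple eigenvalue $\lambda_0$ of $A$. Xu described them under the generic condition that all Lidskii matrices of $D$ are invertible. We remove this condition. For every $D$ and every rational order $\theta>0$, we construct a basis for the eigenvalues $\lambda_0+\mu t^\theta+o(t^\theta)$ with prescribed coefficients $\mu$. We determine its leading term, bound the fractional orders of its blocks, and give a finite formula for the limit of the subspace. The spectral projector is $O(t^{-(1-\theta+\delta)})$, where $\delta\ge0$ is read from the Newton diagram and the Jordan structure. For every Jordan structure some $D$ attains this bound. For orders of the form $1/\rho$, under a rank condition that holds whenever the Lidskii pencils involved are regular, we show that the rate of convergence of the subspace is determined by power sums of roots of unity. When arbitrary $D$ and several orders are allowed, the smallest convergence exponent in dimension $n$ is $\exp(-(1+o(1))\sqrt{n\log n})$.
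\end{abstract}
\noindent
{\bf Keywords} Invariant subspace, Jordan block, Nongeneric perturbation, Newton diagram, Spectral projector

\noindent
{\bf AMS subject classification} 15A18, 47A55, 47A15, 65F15

\section{Introduction}
When a matrix $A$ is changed to $A+tD$, an invariant subspace whose eigenvalues are separated from the others moves by $O(t)$ \cite{SteS90}. This says nothing about a subspace that belongs to only some of the eigenvalues emerging from a multiple eigenvalue $\lambda_0$. By \cite{Lid66,VisL60}, see also \cite{MorBO97}, Jordan blocks of size $\rho$ generically produce eigenvalues at a distance of order $t^{1/\rho}$ from $\lambda_0$. Xu \cite{Xu23} carried this theory over to invariant subspaces, and his results are applied to Hamiltonian matrices in \cite{MehX23}. Assuming that certain matrices $W_1,\ldots,W_k$ formed from $D$ are all invertible, he obtained a basis matrix together with the fractional orders of its blocks. The nongeneric case is left open in \cite{Xu23}. It is also observed there that the first terms of the basis matrix can be rank deficient. They then identify neither the limit of the subspace nor the rate at which it is approached.

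Work on the nongeneric case has mostly concerned the leading terms of eigenvalues \cite{Jea02,JeaP99,MaE98,MorBO97}. Eigenvectors are treated in \cite{AkiBG04} under additional conditions, and in \cite{UseB24} for symmetric matrices. That spectral subspaces have Puiseux expansions, and hence limits, follows from general analytic theory \cite{Bau85,GohLR86,Kat80}. Generalized eigenvectors are obtained as limits of combinations of eigenvectors in \cite{NieW21}. Vanishing sums of roots of unity appear in \cite{RanRR93}, in the worst-case H\"older exponent for the invariant subspaces of one Jordan block.

Our aim is a quantitative theory that makes no assumption on $D$. Theorem~\ref{main} extends the main theorem of \cite{Xu23} to every $D$ and every rational order $\theta>0$. The generic condition is replaced by a number $\delta\ge0$, the defect. It controls the size of the spectral projector, and the number of terms of the basis matrix that are needed for full rank and for the limit. The bounds on the projector and on the length of a full rank truncation are attained for every Jordan structure. Theorem~\ref{rate} concerns orders $1/\rho$ and assumes a rank condition, which is weaker than the generic condition. It gives a basis matrix whose constant term has full rank, and the leading term of the distance to the limit. Theorem~\ref{slow} shows that without such a condition the convergence exponent can be smaller than any fixed power of $1/n$, and it determines the asymptotics of the logarithm of the worst exponent.

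The tools are borrowed. We use a bordered matrix as in \cite{SjoZ07}, the scaling of \cite{Lid66,MorBO97}, row reduction of matrix polynomials, and Keldysh's theorem with contour moments as in \cite{Bey12}. Reductions of a related kind are used for eigenvalues in \cite{Jea02,JeaP99}. The defect measures the distance between the Newton diagram and the Newton envelope of \cite{MorBO97}. The splitting in Corollary~\ref{cycles} for $\delta=0$ is analogous to the Hodge--Newton decomposition in \cite{Katz79}.

Section~\ref{secpre} recalls the result of \cite{Xu23} and prepares the tools. Section~\ref{secmain} contains the main theorem. Exact rates are derived in Section~\ref{secrate} and the worst case in Section~\ref{secslow}. We conclude in Section~\ref{seccon}.

We write $\|\cdot\|$ for the spectral norm, $B^\ast$ for the adjoint of $B$, $B^+$ for its Moore--Penrose inverse, and $\Lambda(B)$ for its spectrum. A basis matrix of a subspace is a matrix whose columns form a basis of it. The invariant subspace of a set of eigenvalues is the sum of their generalized eigenspaces. For basis matrices $X,Y$ of two subspaces of equal dimension, the gap between the subspaces is $\|(I-YY^+)XX^+\|$. The symbol $O(t^c)$ denotes an upper bound as $t\to0^+$, and $f\asymp g$ means $f=O(g)$ and $g=O(f)$.

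\section{Preliminaries}\label{secpre}
Let $A,D\in\setC^{n\times n}$. Let $\lambda_0$ be an eigenvalue of $A$ with $s_i\ge0$ Jordan blocks of size $i$, for $i=1,\ldots,k$, where $s_k>0$. Put $N=A-\lambda_0I$, $s=\sum_is_i$ and $m=\sum_iis_i$. As in \cite{Xu23}, collect the Jordan chains in matrices $\Xi_{ij}\in\setC^{n\times s_i}$, $1\le j\le i\le k$, with
\[
N\Xi_{i1}=0,\qquad N\Xi_{ij}=\Xi_{i,j-1}\quad(j\ge2).
\]
Let $\Xi_c$ be a basis matrix for the other eigenvalues of $A$. Side by side, the $\Xi_{ij}$ and $\Xi_c$ form an invertible matrix. Denote the corresponding block rows of its inverse by $\Sigma_{ij}^\ast$ and $\Sigma_c^\ast$. Then $\Sigma_{ii}^\ast N=0$. Define
\[
\wt\Xi_i=\begin{bmatrix}\Xi_{i1}&\ldots&\Xi_{k1}\end{bmatrix},\qquad
\wt\Sigma_i=\begin{bmatrix}\Sigma_{ii}&\ldots&\Sigma_{kk}\end{bmatrix},\qquad
W_i=\wt\Sigma_i^\ast D\wt\Xi_i .
\]
The $W_i$ are the Lidskii matrices. The $\rho$th Lidskii pencil is
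\begin{equation}\label{pen}
\gamma E_\rho-W_\rho,\qquad E_\rho=\diag(I_{s_\rho},0).
\end{equation}
It is called regular if its determinant does not vanish identically. This is the case if $W_\rho$ or $W_{\rho+1}$ is invertible. The result that we extend reads as follows.

\begin{theorem}[{\cite[Theorem 3]{Xu23}}]\label{xu}
Suppose that $W_1,\ldots,W_k$ are invertible. Let $\sigma$ be a nonempty set of $\rho$th roots of finite eigenvalues of \eqref{pen}. For small $t>0$, the invariant subspace of the eigenvalues $\lambda_0+t^{1/\rho}\mu+o(t^{1/\rho})$, $\mu\in\sigma$, of $A+tD$ has a basis matrix $H$ with
\[
(A+tD)H=H\bigl(\lambda_0I+t^{1/\rho}\Omega+O(t^{2/\rho})\bigr),\qquad H=\wt\Xi_\rho\wh Q+O(t^{1/\rho}),
\]
where $\Lambda(\Omega)=\sigma$ and $W_\rho\wh Q=E_\rho\wh Q\Omega^\rho$. Moreover, $\Sigma_c^\ast H=O(t)$ and, with $Q_\rho$ the first $s_\rho$ rows of $\wh Q$,
\[
\Sigma_{ij}^\ast H=\begin{cases}
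O(t^{1-(i-j+1)/\rho}),&i<\rho,\\
t^{(j-1)/\rho}Q_\rho\Omega^{j-1}+O(t^{j/\rho}),&i=\rho,\\
O(t^{\min\{(j-1)/\rho,\,1\}}),&i>\rho.
\end{cases}
\]
\end{theorem}

From now on $D$ is arbitrary. We first reduce the problem to size $s$. Let
\[
B=\begin{bmatrix}\Xi_{11}&\Xi_{22}&\ldots&\Xi_{kk}\end{bmatrix},\qquad
G=\begin{bmatrix}\Sigma_{11}&\Sigma_{21}&\ldots&\Sigma_{k1}\end{bmatrix}^\ast,
\]
so that $\wt\Sigma_1^\ast B=G\wt\Xi_1=I_s$. If $Nx+By=0$ and $Gx=0$, then multiplication by $\wt\Sigma_1^\ast$ gives $y=0$. Hence $x\in\range\wt\Xi_1$, and so $x=0$. Therefore
\[
\begin{bmatrix}Y(\lambda,t)&R(\lambda,t)\\L(\lambda,t)&F(\lambda,t)\end{bmatrix}
:=\begin{bmatrix}\lambda I-N-tD&-B\\G&0\end{bmatrix}^{-1}
\]
is analytic near $(0,0)$. By Jacobi's identity, $\det F$ equals $\det(\lambda I-N-tD)$ times an analytic function that does not vanish at $(0,0)$. We have $(\lambda I-N-tD)Y=I+BL$ and
\begin{equation}\label{rf}
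(\lambda I-N-tD)R=BF,\qquad GR=I.
\end{equation}
Thus, wherever $F$ is invertible,
\begin{equation}\label{res}
(\lambda I-N-tD)^{-1}=Y-RF^{-1}L.
\end{equation}
The equations \eqref{rf} determine $R$ and $F$. At $t=0$ they are solved by
\begin{equation}\label{r0}
R(\lambda,0)=\Bigl[\,\textstyle\sum_{j=1}^i\lambda^{j-1}\Xi_{ij}\Bigr]_{i=1}^k,\qquad
F(\lambda,0)=\diag(\lambda I_{s_1},\ldots,\lambda^kI_{s_k}).
\end{equation}
Multiplying \eqref{rf} by $\wt\Sigma_1^\ast$ gives $F=\wt\Sigma_1^\ast(\lambda I-tD)R$, and so
\begin{equation}\label{fexp}
F(\lambda,t)=F(\lambda,0)-tW_1+O\bigl(|t|(|\lambda|+|t|)\bigr).
\end{equation}

Next we define the defect. The $m$ eigenvalues of $A+tD$ that tend to $\lambda_0$ are Puiseux series in $t$. Write them as $\lambda_j(t)=\lambda_0+c_jt^{\theta_j}(1+o(1))$ with $c_j\ne0$, and put $\theta_j=\infty$ if $\lambda_j\equiv\lambda_0$. Let $\theta=p/q>0$ be a fraction in lowest terms. For $\theta_j\ge\theta$ let $\mu_j=\lim_{t\to0^+}t^{-\theta}(\lambda_j(t)-\lambda_0)$, and set
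\begin{equation}\label{defect}
\chi_\theta(\mu)=\prod_{\theta_j\ge\theta}(\mu-\mu_j),\qquad
\delta(\theta)=\sum_{j=1}^m\min\{\theta,\theta_j\}-\sum_{i=1}^ks_i\min\{i\theta,1\}.
\end{equation}
Factoring the characteristic polynomial shows that, for some $c\ne0$,
\begin{equation}\label{newton}
\det(t^\theta\mu I-N-tD)=t^{\sum_j\min\{\theta,\theta_j\}}\bigl(c\chi_\theta(\mu)+o(1)\bigr).
\end{equation}
So no eigenvalues are needed to find $\delta(\theta)$ and $\chi_\theta$. The first sum in $\delta(\theta)$ is the minimum of $a\theta+b$ over the monomials $\lambda^at^b$ of $\det(\lambda I-N-tD)$, and the minimizing terms form $c\chi_\theta$. Their exponents $a$ are congruent modulo $q$. Hence the roots of $\chi_\theta$, with multiplicities, are invariant under multiplication by $q$th roots of unity.

Substitute $t=z^q$ and $\lambda=z^p\mu$, and scale the rows of $F$:
\[
T(\mu,z)=Z^{-1}F(z^p\mu,z^q),\qquad Z=\diag\bigl(z^{\min\{ip,q\}}I_{s_i}\bigr)_{i=1}^k .
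\]
By \eqref{r0} and \eqref{fexp}, $T$ is analytic for bounded $\mu$ and small $z$, and its Taylor coefficients in $z$ are polynomials in $\mu$. By \eqref{newton}, with another constant $c\ne0$,
\begin{equation}\label{dett}
\det T(\mu,z)=z^{q\delta(\theta)}\bigl(c\chi_\theta(\mu)+O(z)\bigr).
\end{equation}
In particular, $q\delta(\theta)$ is a nonnegative integer. For $\theta=1/\rho$ with $1\le\rho\le k$, \eqref{fexp} gives
\begin{equation}\label{t0}
T(\mu,0)=\begin{bmatrix}\diag(\mu^iI_{s_i})_{i<\rho}&0\\ \ast&\mu^\rho E_\rho-W_\rho\end{bmatrix}.
\end{equation}
Thus $\delta(1/\rho)=0$ if and only if the pencil \eqref{pen} is regular. For $\theta<1/k$ one has $T(\mu,0)=F(\mu,0)$, and $\chi_\theta$ has no nonzero root.

We need two standard facts. The first is the local Smith form \cite{GohKS93,GohLR86}. If a matrix $M(z)$ is meromorphic at $0$ and has rank $r\ge1$ for small $z\ne0$, then
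\begin{equation}\label{smith}
M(z)=X(z)\diag(z^{a_1},\ldots,z^{a_r})\wt X(z),
\end{equation}
where the $a_i$ are integers and $X,\wt X$ are analytic with rank $r$ at $z=0$. Consequently $\range M(z)$ converges to $\range X(0)$. The gap between them is $\asymp\|(I-X(0)X(0)^+)X(z)\|$, so it is either identically zero or $\asymp|z|^j$ for an integer $j\ge1$.

The second is Keldysh's theorem \cite{Bey12,GohKS93}. Let $\Gamma$ be the boundary of a finite union of disjoint closed discs. Let $\Phi(\mu)$ be an $s\times s$ matrix that is analytic near these discs and invertible on $\Gamma$, and let $\det\Phi$ have $r\ge1$ zeros inside $\Gamma$, counted with multiplicity. Then there are $Q\in\setC^{s\times r}$, $\Omega\in\setC^{r\times r}$ and $V\in\setC^{r\times s}$ with the following properties. The eigenvalues of $\Omega$ are these zeros, the function $\Phi(\mu)^{-1}-Q(\mu I-\Omega)^{-1}V$ is analytic inside $\Gamma$, and both
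\begin{equation}\label{oc}
\cO=\begin{bmatrix}Q\\ \vdots\\Q\Omega^{r-1}\end{bmatrix},\qquad
\cC=\begin{bmatrix}V&\ldots&\Omega^{r-1}V\end{bmatrix}
\end{equation}
have rank $r$. We call $(Q,\Omega,V)$ a spectral triple of $\Phi$ for $\Gamma$. One may take $\Omega$ in Jordan form, and $Q$ then consists of Jordan chains of $\Phi$.

\section{Invariant subspace perturbation}\label{secmain}
Fix $\theta=p/q$ and write $\delta=\delta(\theta)$. If $\delta>0$, then $T(\mu,0)$ is singular for every $\mu$. We remove the factor $z^{q\delta}$ from \eqref{dett} one power at a time. Row reduction over $\setC[\mu]$ gives a matrix polynomial $U_1(\mu)$ with determinant $1$ such that the last row of $U_1(\mu)T(\mu,0)$ is zero. Divide the last row of $U_1(\mu)T(\mu,z)$ by $z$. The new matrix has the same analyticity properties as $T$, and its determinant is $z^{-1}\det T$. After exactly $q\delta$ such steps we arrive at
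\begin{equation}\label{that}
\wh T(\mu,z)=U(\mu,z)T(\mu,z),\qquad \det\wh T(\mu,z)=c\chi_\theta(\mu)+O(z),
\end{equation}
where $z^{q\delta}U$ is a polynomial in $\mu$ and $z$, and $\det U=z^{-q\delta}$. The matrix polynomial
\[
\cL(\mu)=\wh T(\mu,0)=\sum_j\cL_j\mu^j
\]
has determinant $c\chi_\theta(\mu)$. It takes the place of the Lidskii pencil. If $\delta=0$, it is $T(\mu,0)$.

Let $\sigma$ be a nonempty set of roots of $\chi_\theta$, with total multiplicity $r$. Let $\cS(t)$ be the invariant subspace of the $r$ eigenvalues
\[
\lambda_0+t^\theta\mu+o(t^\theta),\qquad \mu\in\sigma,
\]
of $A+tD$, and let $P(t)$ be their spectral projector. Let $\Gamma$ consist of small circles of equal radius centered at the points of $\sigma$, and let $(Q,\Omega,V)$ be a spectral triple of $\cL$ for $\Gamma$. The function $\mu^a\cL(\mu)Q(\mu I-\Omega)^{-1}V$ is analytic inside $\Gamma$ for every $a\ge0$. Integrating it over $\Gamma$, and using that $\cC$ has rank $r$, we get
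\begin{equation}\label{null}
\sum_j\cL_jQ\Omega^j=0.
\end{equation}

\begin{lemma}\label{triple}
There are matrices $Q(z),\Omega(z),V(z)$, analytic at $z=0$ and equal to $Q,\Omega,V$ there, that form a spectral triple of $\wh T(\cdot,z)$ for $\Gamma$ for all small $z\in\setC$.
\end{lemma}
\begin{proof}
By \eqref{that} and Rouch\'e's theorem, $\det\wh T(\cdot,z)$ has $r$ zeros inside $\Gamma$ and none on $\Gamma$ when $z$ is small. The moments
\[
M_j(z)=\frac1{2\pi\ii}\oint_\Gamma\mu^j\,\wh T(\mu,z)^{-1}d\mu
\]
are analytic in $z$. For fixed $z$, take any spectral triple $(\wt Q,\wt\Omega,\wt V)$ of $\wh T(\cdot,z)$, and let $\wt\cO,\wt\cC$ be its matrices \eqref{oc}. Then $M_j(z)=\wt Q\wt\Omega^j\wt V$. With $\cO,\cC$ formed from $(Q,\Omega,V)$, put
\[
\Upsilon_j(z)=\cO^+\bigl[M_{a+b+j}(z)\bigr]_{a,b=0}^{r-1}\,\cC^+=(\cO^+\wt\cO)\,\wt\Omega^j\,(\wt\cC\cC^+),\qquad j=0,1.
\]
Since $\Upsilon_0(0)=I$, the square matrices $\cO^+\wt\cO$ and $S=\wt\cC\cC^+$ are invertible for small $z$. So $(\wt QS,S^{-1}\wt\Omega S,S^{-1}\wt V)$ is again a spectral triple. It equals
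\[
Q(z)=\begin{bmatrix}M_0&\ldots&M_{r-1}\end{bmatrix}\cC^+,\qquad
\Omega(z)=\Upsilon_0^{-1}\Upsilon_1,\qquad
V(z)=\Upsilon_0^{-1}\cO^+\begin{bmatrix}M_0\\ \vdots\\M_{r-1}\end{bmatrix}.
\]
These matrices are analytic in $z$ and have the required values at $0$.
\end{proof}

We now return to $A+tD$. For small complex $z\ne0$ let $\wh A=z^{-p}(N+z^qD)$. Its eigenvalues inside $\Gamma$ are the $r$ zeros of $\det\wh T(\cdot,z)$, and it has none on $\Gamma$. Let $\wh P(z)$ be their spectral projector, so that $P(t)=\wh P(t^{1/q})$. Since $F^{-1}=\wh T^{-1}UZ^{-1}$, \eqref{res} becomes
\[
(\mu I-\wh A)^{-1}=z^pY+R\,\wh T^{-1}\wh L,\qquad \wh L=-z^pUZ^{-1}L,
\]
with $Y,R,L$ evaluated at $(z^p\mu,z^q)$. Both $z^{q\delta}U$ and $z^qZ^{-1}$ are polynomials. Hence $z^\ell\wh L$ is analytic, where $\ell$ is the integer
\begin{equation}\label{ell}
\ell=q(1-\theta+\delta).
\end{equation}
Define
\begin{equation}\label{hk}
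H(z)=\frac1{2\pi\ii}\oint_\Gamma R\,Q(z)(\mu I-\Omega(z))^{-1}d\mu,\qquad
K(z)=\frac1{2\pi\ii}\oint_\Gamma(\mu I-\Omega(z))^{-1}V(z)\wh L\,d\mu.
\end{equation}
Then $H$ and $z^\ell K$ are analytic at $0$. For small $z$, the expansions $R=\sum_aR_a\mu^a$ and $\wh L=\sum_b\wh L_b\mu^b$ converge on a disc that contains $\Gamma$. Integrate $\mu^j(\mu I-\wh A)^{-1}$ over $\Gamma$. By Lemma~\ref{triple}, $\wh T^{-1}$ may be replaced by $Q(z)(\mu I-\Omega(z))^{-1}V(z)$ in the integral, and the term with $Y$ contributes nothing. We obtain
\[
\wh A^j\wh P=\sum_{a,b}R_aQ(z)\Omega(z)^{a+j+b}V(z)\wh L_b=H\Omega(z)^jK,\qquad j=0,1.
\]
The projector $\wh P=HK$ has rank $r$, while $H$ has $r$ columns and $K$ has $r$ rows. So both factors have rank $r$, and $\wh P^2=\wh P$ gives $KH=I$. Then $\wh AH=\wh A\wh PH=H\Omega(z)$. Altogether, for all small complex $z\ne0$,
\begin{equation}\label{key}
\wh P=HK,\qquad KH=I_r,\qquad (N+z^qD)H=z^pH\Omega(z).
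\end{equation}
The identity $KH=I_r$ also shows that $\ell\ge0$. Partition $Q(z)$ and $Q$ into block rows $Q_i(z)$ and $Q_i$ of height $s_i$. We can now state the main result.

\begin{theorem}\label{main}
Let $A,D\in\setC^{n\times n}$ be arbitrary and let $\lambda_0\in\Lambda(A)$. Let $\theta=p/q>0$ be in lowest terms, and let $\sigma$ be a nonempty set of roots of $\chi_\theta$. Let $\delta$ and $\ell$ be given by \eqref{defect} and \eqref{ell}, and put $z=t^{1/q}$. For small $t>0$, the matrix $H=\sum_{j\ge0}H_jz^j$ in \eqref{hk} is a basis matrix of $\cS(t)$ with the following properties.
\begin{enumerate}
\item[(a)] With $Q(z)=Q+O(z)$ and $\Omega(z)=\Omega+O(z)$ from Lemma~\ref{triple},
\[
(A+tD)H=H\bigl(\lambda_0I+t^\theta\Omega(z)\bigr),\qquad
H=\sum_{i=1}^k\sum_{j=1}^i\Xi_{ij}Q_i(z)\bigl(t^\theta\Omega(z)\bigr)^{j-1}+O(t).
\]
In particular, $H_0=\wt\Xi_1Q$.
\item[(b)] If $0\notin\sigma$ and $i\theta<1$, then $\Sigma_{ij}^\ast H=O(t^{1-(i-j+1)\theta})$ for $j=1,\ldots,i$.
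\item[(c)] One has $\|P(t)\|=O(t^{-(1-\theta+\delta)})$ and $\|H^+\|=O(t^{-(1-\theta+\delta)})$. The truncation $H_0+zH_1+\dots+z^\ell H_\ell$ has full column rank, and the gap between its range and $\cS(t)$ is $O(z)$.
\item[(d)] One has $\gap(\cS(t),\cS_0)=O(t^{1/q})$, where $\cS_0$ is the $A$-invariant subspace
\[
\cS_0=\Bigl\{\sum_{j=0}^\ell H_jx_{\ell-j}\ :\ x_0,\ldots,x_\ell\in\setC^r,\quad \sum_{j=0}^aH_jx_{a-j}=0\ \text{ for }0\le a<\ell\Bigr\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{key}, $H$ is a basis matrix of $\cS(t)$ and the first identity in (a) holds. For the second, insert $R(z^p\mu,z^q)=R(z^p\mu,0)+O(t)$ and \eqref{r0} into \eqref{hk}.

(b) Multiply the last identity in \eqref{key} by $\Sigma_{ii}^\ast$. The left side is $O(t)$, because $\Sigma_{ii}^\ast N=0$. By (a), this gives $Q_i(z)(t^\theta\Omega(z))^i=O(t)$. Since $\Omega$ is invertible, $Q_i(z)=O(t^{1-i\theta})$. Substituting this into (a) proves the claim.

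(c) We have $H=O(1)$ and $K=O(z^{-\ell})$. So $P=HK=O(z^{-\ell})$, and $KH=I$ gives $\|H^+\|\le\|K\|=O(z^{-\ell})$. The truncation differs from $H$ by a matrix $\Delta=O(z^{\ell+1})$. It therefore equals $(I+\Delta H^+)H$, where $\Delta H^+=O(z)$. This proves the last two assertions.

(d) Write $H$ in the form \eqref{smith}. The factor $\wt X$ is square and invertible at $0$, and $0\le a_i\le\ell$ by (c). The subspace $\cS(t)=\range X(z)$ converges to $\range X(0)$ with gap $O(z)$, and the limit is $A$-invariant by continuity. The set $\cS_0$ consists of the coefficients of $z^\ell$ in $H(z)x(z)$, where $x(z)$ runs through the analytic vectors with $H(z)x(z)=O(z^\ell)$. With $y=\wt Xx$, this condition says that $z^{a_i}y_i(z)=O(z^\ell)$ for all $i$. Since $a_i\le\ell$, the coefficients of $z^\ell$ in these $r$ functions can be chosen freely. Hence $\cS_0=\range X(0)$.
\end{proof}

\begin{remark}\label{rem}\mbox{}
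\begin{enumerate}
\item[(a)] Let $\theta=1/\rho$ and $0\notin\sigma$, and suppose only that the single pencil \eqref{pen} is regular. Then $\delta=0$, $\ell=\rho-1$, and $\cL$ is the matrix \eqref{t0}. By Theorem~\ref{main}(b) and \eqref{null},
\begin{equation}\label{regular}
Q=\begin{bmatrix}0\\ \wh Q\end{bmatrix},\qquad W_\rho\wh Q=E_\rho\wh Q\Omega^\rho .
\end{equation}
So parts (a) and (b) of Theorem~\ref{main} contain Theorem~\ref{xu}.
\item[(b)] The pair $(Q,\Omega)$ does not depend, up to similarity, on the choices made in the reduction. Indeed, $GH=Q(z)$ by \eqref{rf}. Let $H'(z)$ be any analytic basis matrix of $\cS(t)$ that satisfies the last identity in \eqref{key} with an analytic $\Omega'(z)$. Suppose that the matrix $\cO'(z)$ formed from $(GH'(z),\Omega'(z))$ as in \eqref{oc} has rank $r$ at $0$. Then $H'=HS$ and $\Omega'(z)=S^{-1}\Omega(z)S$ for some $S(z)$, so $\cO'(z)=\cO(z)S(z)$. Hence $S$ is analytic and invertible at $0$.
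\end{enumerate}
\end{remark}

If $\sigma$ consists of complete cycles, the fractional powers disappear from the subspace. This applies to the set of all eigenvalues of exact order $\theta$, which for $\theta=1/\rho$ is the setting of \cite[Theorem 2]{Xu23}.

\begin{corollary}\label{cycles}
In Theorem~\ref{main}, suppose that $\zeta\sigma=\sigma$ whenever $\zeta^q=1$. Then $\gap(\cS(t),\cS_0)=O(t)$, and $P(t)$ is meromorphic in $t$ with a pole of order at most $\lfloor1-\theta+\delta\rfloor$ at $0$. If $\delta<\theta$, then $P(t)$ is analytic at $0$.
\end{corollary}
\begin{proof}
Replacing $z$ by $\zeta z$ multiplies $\wh A$ by $\zeta^{-p}$, and $\Gamma$ is invariant under this rotation. So $\wh P(\zeta z)=\wh P(z)$, and the Laurent series of $\wh P$ contains only powers of $z^q=t$. The order of the pole follows from Theorem~\ref{main}(c). For the gap, apply \eqref{smith} to $P$ as a function of $t$.
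\end{proof}

The condition $\delta<\theta$ cannot be relaxed to $\delta\le\theta$. Let $A$ be a nilpotent Jordan block of size $\rho+1$ and $D=e_{\rho+1}e_2^T$. The characteristic polynomial of $A+tD$ is $\lambda(\lambda^\rho-t)$, so $\delta=\theta$ for $\theta=1/\rho$. The projector of the nonzero eigenvalues is $(A+tD)^\rho/t$, which has a pole.

\begin{example}
Let $k=2$, $s_1=s_2=1$ and $W_1=[w_{ij}]$, with $w_{22}=0$ and $w_{12}w_{21}\ne0$. Then $W_2=0$ and Theorem~\ref{xu} does not apply. For $\theta=2/3$,
\[
T(\mu,z)=\begin{bmatrix}\mu-w_{11}z&-w_{12}z\\-w_{21}&z\mu^2\end{bmatrix}+O(z^2).
\]
Add $\mu/w_{21}$ times the second row to the first, and divide the result by $z$. Up to the order and signs of the rows, this gives
\[
\cL(\mu)=\begin{bmatrix}-w_{21}&0\\-w_{11}&\mu^3/w_{21}-w_{12}\end{bmatrix}.
\]
So $\delta=1/3$ and $\ell=2$. The three eigenvalues are $\lambda_0+t^{2/3}\mu+O(t)$ with $\mu^3=w_{12}w_{21}$. Each has an eigenvector $\Xi_{21}+O(t^{1/3})$ and a projector of norm $O(t^{-2/3})$.
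\end{example}

\begin{example}
The bounds in Theorem~\ref{main}(c) are attained for every Jordan structure. Let $A$ be a nilpotent Jordan matrix with block sizes $n_1\ge\dots\ge n_s$. Choose $D$ so that $A+D$ is the cyclic shift $\Pi$, with ones in the positions $(j,j+1)$ and $(n,1)$. Put $\theta=s/n$. Then
\[
A+tD=t^\theta\Delta\Pi\Delta^{-1},\qquad \Delta=\diag(t^{a_1},\ldots,t^{a_n}),
\]
where $a_1=0$, and $a_{j+1}-a_j$ equals $\theta$ inside a block and $\theta-1$ between two blocks. Since the sizes decrease and $\sum_i(n_i\theta-1)=0$, all $a_j$ are nonnegative. All eigenvalues have order $\theta$, so $\delta=\sum_i\max\{n_i\theta-1,0\}$. At the last index $j$ of the last block with $n_i\theta\ge1$ we have $a_j=1-\theta+\delta$.

For $\sigma=\{1\}$, the $(1,j)$ entry of $P(t)$ is $t^{-(1-\theta+\delta)}/n$. If $\sigma$ consists of all $n$th roots of unity, Remark~\ref{rem}(b) applies with $H'=\Delta$ and $\Omega'=\Pi$. It shows that row $j$ of the square matrix $H$ is $O(z^\ell)$. So the bound on $H^+$ is attained, and every truncation of $H$ of degree less than $\ell$ is singular.
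\end{example}

\section{Exact rates of convergence}\label{secrate}
We now consider eigenvalues of orders $1/\rho$, allowing several values of $\rho$ at once. For $a=1,\ldots,\nu$, choose a positive integer $\rho_a$, a nonzero root $\mu_a$ of $\chi_{1/\rho_a}$ of multiplicity $r_a$, and a nonempty set $J_a$ of $\rho_a$th roots of unity. Assume that the pairs $(\rho_a,\mu_a^{\rho_a})$ are distinct. In this section $\cS(t)$ is the invariant subspace of all the eigenvalues
\begin{equation}\label{select}
\lambda_0+\zeta\mu_at^{1/\rho_a}+o(t^{1/\rho_a}),\qquad \zeta\in J_a,\quad a=1,\ldots,\nu.
\end{equation}
Every subspace in Theorem~\ref{xu}, and every sum of such subspaces, has this form. Let $H^{(a)}(z)=\sum_jH_j^{(a)}z^j$, $Q^{(a)}$ and $\Omega^{(a)}$ be given by Theorem~\ref{main} for $\theta=1/\rho_a$ and $\sigma=\{\mu_a\}$. Our assumption is that
\begin{equation}\label{cond}
\begin{bmatrix}Q^{(1)}&\ldots&Q^{(\nu)}\end{bmatrix}\quad\text{has full column rank.}
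\end{equation}

\begin{lemma}\label{rank}
Condition \eqref{cond} holds if the pencils \eqref{pen} are regular for $\rho=\rho_1,\ldots,\rho_\nu$. It also holds, for any $D$, if $\nu=r_1=1$. If \eqref{cond} holds, then the columns of all the matrices $H_j^{(a)}$, $0\le j<\rho_a$, $1\le a\le\nu$, are linearly independent.
\end{lemma}
\begin{proof}
If $\nu=r_1=1$, then $Q^{(1)}\ne0$ by the rank condition on \eqref{oc}.

Suppose that the pencils are regular. Fix $\rho$ and consider the indices $a$ with $\rho_a=\rho$. Put their matrices $\wh Q^{(a)}$ from \eqref{regular} side by side to form $\wh Q$, and let $\Omega=\diag(\Omega^{(a)})$ and $S=\Omega^\rho$. Then $W_\rho\wh Q=E_\rho\wh QS$, so for large $\gamma$,
\[
\wh Q(\gamma I-S)^{-1}=(\gamma E_\rho-W_\rho)^{-1}E_\rho\wh Q.
\]
If $E_\rho\wh Qx=0$, it follows that $\wh Qf(S)x=0$ for every polynomial $f$. The map $\mu\mapsto\mu^\rho$ is injective on $\Lambda(\Omega)$ and has nonzero derivative there. Hence $\Omega$ and its spectral projectors are polynomials in $S$. So the blocks $x_a$ of $x$ satisfy $Q^{(a)}(\Omega^{(a)})^jx_a=0$ for all $j$, and $x_a=0$ by \eqref{oc}. Thus, in the columns with $\rho_a=\rho$, block row $\rho$ of the matrix in \eqref{cond} has full column rank. The block rows above it vanish in these columns, by \eqref{regular}. The matrix is therefore in block echelon form and has full column rank.

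For the last claim, drop the index $a$ and write $\Omega(z)=\sum_j\Omega_jz^j$. Comparing coefficients in \eqref{key} gives
\begin{equation}\label{chain}
NH_0=0,\qquad NH_j=\sum_{i=0}^{j-1}H_i\Omega_{j-1-i}\quad(1\le j<\rho).
\end{equation}
By induction, $N^jH_j=\wt\Xi_1Q\Omega^j$ and $N^{j+1}H_j=0$ for $j<\rho$. Suppose that $\sum_{a,j}H_j^{(a)}x_{aj}=0$, and let $h$ be the largest $j$ for which some $x_{aj}$ is nonzero. Applying $N^h$ gives $\sum_aQ^{(a)}(\Omega^{(a)})^hx_{ah}=0$. This contradicts \eqref{cond}, since every $\Omega^{(a)}$ is invertible.
\end{proof}

For a nonempty set $J$ of $\rho$th roots of unity, let $\tau_j=\sum_{\zeta\in J}\zeta^j$. Let $d$ be the least positive integer with $\tau_d\ne0$, and put $\kappa=\tau_d/d$.

\begin{lemma}\label{roots}
The integer $d$ divides $\rho$, it satisfies $d\le|J|$, and
\begin{equation}\label{node}
\prod_{\zeta\in J}(w-\zeta z)=w^{|J|}-\kappa z^dw^{|J|-d}+O(z^{d+1}).
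\end{equation}
One has $d=\rho$ if and only if $|J|=\rho$.
\end{lemma}
\begin{proof}
There is an integer $u$ prime to $\rho$ with $d\equiv u\gcd(d,\rho)$ modulo $\rho$. The automorphism $\zeta\mapsto\zeta^u$ of the cyclotomic field maps $\tau_{\gcd(d,\rho)}$ to $\tau_d$. So $\tau_{\gcd(d,\rho)}\ne0$, and minimality gives $d=\gcd(d,\rho)$. Next,
\[
\prod_{\zeta\in J}(1-\zeta x)=\exp\Bigl(-\sum_{j\ge1}\tau_jx^j/j\Bigr)=1-\kappa x^d+O(x^{d+1}).
\]
The left side has degree $|J|$, which gives $d\le|J|$ and \eqref{node}. Finally, $d=\rho$ forces $|J|=\rho$, and the converse is clear.
\end{proof}

Let $d_a$ and $\kappa_a$ belong to $J_a$, and put
\[
m_a=|J_a|,\qquad \eta_a=\rho_a/d_a,\qquad \eta=\max_a\eta_a .
\]
Then $\eta_a$ is a divisor of $\rho_a$, and $\eta=1$ exactly when $m_a=\rho_a$ for all $a$.

We construct a basis matrix whose constant term has full rank. Fix $a$ and let $z=t^{1/\rho_a}$; we omit the index $a$ on $H$, $d$ and $\kappa$. By \eqref{key}, for $\zeta\in J_a$ the matrix $H(\zeta z)$ has rank $r_a$ and satisfies $(N+tD)H(\zeta z)=H(\zeta z)\,\zeta z\,\Omega(\zeta z)$. So it is a basis matrix for the $r_a$ eigenvalues in \eqref{select} with leading coefficient $\zeta\mu_a$. Let $\omega(w)=\prod_{\zeta\in J_a}(w-\zeta z)$. Hermite's interpolation formula gives, for a fixed small $\varepsilon>0$ and $|w|,|z|<\varepsilon$,
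\[
H(w)=\sum_{j=0}^{m_a-1}X_j(z)w^j+\omega(w)\Psi(w,z),\qquad
\Psi(w,z)=\frac1{2\pi\ii}\oint_{|u|=\varepsilon}\frac{H(u)\,du}{\omega(u)(u-w)}.
\]
Set $w=\zeta z$. The Vandermonde matrix of these nodes is invertible, so the matrices $X_j(z)$ together span the same space as the matrices $H(\zeta z)$, $\zeta\in J_a$. The function $\Psi$ is analytic, and $\Psi(w,0)=\sum_{j\ge0}H_{m_a+j}w^j$. Comparing the coefficients of $w^j$ for $j<m_a$, and using \eqref{node}, we find
\begin{equation}\label{xj}
X_j(z)=\begin{cases}H_j+O(z^{d+1}),&0\le j<m_a-d,\\ H_j+\kappa z^dH_{j+d}+O(z^{d+1}),&m_a-d\le j<m_a.\end{cases}
\end{equation}
Define the $n\times m_ar_a$ matrices
\[
\bar X^{(a)}=\begin{bmatrix}H_0^{(a)}&\ldots&H^{(a)}_{m_a-1}\end{bmatrix},\qquad
\dot X^{(a)}=\kappa_a\begin{bmatrix}0&\ldots&0&H^{(a)}_{m_a}&\ldots&H^{(a)}_{m_a+d_a-1}\end{bmatrix}.
\]
Let $\bar X$ consist of the $\bar X^{(a)}$ side by side. Form $\dot X$ in the same way from the $\dot X^{(a)}$, but replace those with $\eta_a<\eta$ by zero.

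\begin{theorem}\label{rate}
Assume \eqref{cond}, which holds in particular if the Lidskii pencils for $\rho_1,\ldots,\rho_\nu$ are regular. Then $\bar X$ has full column rank, and the invariant subspace $\cS(t)$ of the eigenvalues \eqref{select} has a basis matrix
\[
X=\bar X+t^{1/\eta}\dot X+o(t^{1/\eta}).
\]
Its limit is $\cS_0=\range\bar X$. The restriction of $A$ to $\cS_0$ is the direct sum, over $a$, of $r_a$ Jordan blocks of size $m_a$. Moreover,
\[
\gap(\cS(t),\cS_0)=\bigl(\beta+o(1)\bigr)t^{1/\eta},\qquad
\beta=\|(I-\bar X\bar X^+)\dot X\bar X^+\|,
\]
and $\beta>0$ whenever $\eta>1$.
\end{theorem}
\begin{proof}
Put the matrices \eqref{xj} for all $j$ and $a$ side by side, and note that $z^{d_a}=t^{1/\eta_a}$. This gives $X$. By Lemma~\ref{rank}, $\bar X$ has full column rank. By \eqref{chain}, $N\bar X^{(a)}$ equals $\bar X^{(a)}$ times a strictly block upper triangular matrix with the invertible blocks $\Omega^{(a)}$ on its superdiagonal. Such a matrix has $r_a$ Jordan blocks of size $m_a$.

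Since $X^+\to\bar X^+$, the formula for the gap follows from its definition. Let $\eta>1$ and choose $a$ with $\eta_a=\eta$. Then $m_a<\rho_a$, so by Lemma~\ref{rank} the columns of $H^{(a)}_{m_a}$ do not lie in $\range\bar X$. Hence $(I-\bar X\bar X^+)\dot X\ne0$. As $\bar X^+$ has full row rank, $\beta>0$.
\end{proof}

For fixed $\rho_a$ and $\mu_a$, the limit thus depends only on how many roots are selected in each cycle. The rate depends on which roots they are. Every divisor of $\rho_a$ occurs as a value of $\eta_a$, because the group of $d$th roots of unity has $d_a=d$.

\begin{example}
Let $A$ be a nilpotent Jordan block of size $\rho$ and $D=e_\rho e_1^T$. Take $\nu=1$ and $\mu_1=1$. We may use $H(z)=[1,z,\ldots,z^{\rho-1}]^T$. Then $\cS_0$ is spanned by the first $|J|$ unit vectors, and $\beta=|\kappa|$ if $|J|<\rho$.

The case $\rho=4$, $J=\{1,\ii,-1\}$ is Example~1 of \cite{Xu23}. Here the gap is asymptotic to $t^{1/4}$. The sets $\{1,\ii\}$ and $\{1,-1\}$ give a common limit, with gaps asymptotic to $\sqrt2\,t^{1/4}$ and $t^{1/2}$, respectively. A faster rate does not require $J$ to be invariant under a rotation. For $\rho=12$, $\zeta=e^{\pi\ii/6}$ and $J=\{1,\zeta,\zeta^4,\zeta^7,\zeta^8\}$, we have $\tau_1=0$ and $\tau_2=2\zeta^2$, so the gap is asymptotic to $t^{1/6}$.
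\end{example}

\section{Slow convergence in the nongeneric case}\label{secslow}
In Theorem~\ref{rate} the exponent is at least $1/k$. For a single order it is at least $1/n$ by Theorem~\ref{main}(d), since a nonzero root of $\chi_{p/q}$ can exist only if $q\le n$, and the case $\sigma=\{0\}$ falls under Corollary~\ref{cycles}. We show that the situation changes when $D$ is nongeneric and several orders are combined.

Let $\cS(t)$ be the invariant subspace of any nonempty set of eigenvalue branches of $A+tD$, for small $t>0$. Continuation around $t=0$ permutes the distinct eigenvalues. If this permutation has order $h$, then the spectral projectors are meromorphic in $t^{1/h}$ \cite[Section II.1]{Kat80}. By \eqref{smith}, $\cS(t)$ is either constant or converges with gap $\asymp t^\alpha$, where $h\alpha$ is a positive integer. Let $\alpha_n$ be the smallest exponent $\alpha$ that occurs for $n\times n$ matrices $A$ and $D$. If $g(n)$ is the largest order of a permutation of $n$ elements, then
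\begin{equation}\label{landau}
\alpha_n\ge1/g(n),\qquad \log g(n)\sim\sqrt{n\log n},
\end{equation}
the second relation being Landau's theorem \cite{Lan03}. We now construct examples that match this bound on the logarithmic scale.

Let $q_1,\ldots,q_\nu\ge2$ be pairwise coprime, and let $h=q_1\cdots q_\nu$. Choose integers $b_i$ with $b_ih/q_i\equiv1$ modulo $q_i$. Then $\sum_ib_i/q_i\equiv1/h$ modulo $1$. Let $\phi_0=0$, and let $\phi_j$ be the fractional part of $\sum_{i\le j}b_i/q_i$. For $j\ge1$, its denominator in lowest terms is $q_1\cdots q_j$. Therefore
\begin{equation}\label{phi}
\phi_\nu=1/h,\qquad 1/h<\phi_j<1\quad(1\le j<\nu).
\end{equation}
Write $q_i(\phi_i-\phi_{i-1})=v_i-u_i$, with $u_i,v_i\in\{0,\ldots,q_i-1\}$ and $u_iv_i=0$. Then $u_i/q_i+\phi_i=\max\{\phi_{i-1},\phi_i\}<1$.

Use the coordinates $x_{ij}$ ($1\le i\le\nu$, $0\le j\le q_i$) and $y_0,\ldots,y_\nu$. Define $A+tD$ as the map $(x,y)\mapsto(x',y')$ with
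\[
x'_{ij}=tx_{i,j+1}\quad(j<q_i),\qquad x'_{iq_i}=tx_{i0}-x_{iq_i},\qquad y'_j=x_{j,u_j}+x_{j+1,v_{j+1}},
\]
where terms with first index $0$ or $\nu+1$ are omitted. The size is $\sum_iq_i+2\nu+1$, and $A^2(A+I)=0$. The characteristic polynomial of $A+tD$ is
\begin{equation}\label{charpoly}
\lambda^{\nu+1}\prod_{i=1}^\nu\bigl(\lambda^{q_i}(\lambda+1)-t^{q_i+1}\bigr).
\end{equation}

\begin{theorem}\label{slow}
Let $q_1,\ldots,q_\nu\ge2$ be pairwise coprime, $h=q_1\cdots q_\nu$, and $n\ge\sum_iq_i+2\nu+1$. There are real $n\times n$ matrices $A$ and $D$ with the following properties. All Jordan blocks of $A$ have size at most $2$. The matrix $A+tD$ has simple eigenvalues $\lambda_i=t^{1+1/q_i}(1+o(1))$, $i=1,\ldots,\nu$, whose invariant subspace satisfies
\[
\gap(\cS(t),\cS_0)=(1+o(1))\,t^{1/h}.
\]
Consequently, $\log(1/\alpha_n)\sim\sqrt{n\log n}$ as $n\to\infty$.
\end{theorem}
\begin{proof}
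Take the matrices constructed above, padded with zero rows and columns if necessary. The $i$th factor in \eqref{charpoly} has a simple positive root $\lambda_i=tw_i$, where $w_i=t^{1/q_i}(1+o(1))$. It is not a root of another factor, because the orders differ. The nonzero coordinates of an eigenvector are
\[
x_{ij}=w_i^j\quad(0\le j\le q_i),\qquad y_i=w_i^{u_i}/\lambda_i,\qquad y_{i-1}=w_i^{v_i}/\lambda_i.
\]
Multiply this vector by $\lambda_iw_i^{-u_i}t^{-\phi_i}$. The factor has order $1+1/q_i-u_i/q_i-\phi_i>0$, so the coordinates become
\[
x_{ij}=o(1),\qquad y_i=t^{-\phi_i},\qquad y_{i-1}=t^{-\phi_{i-1}}(1+o(1)).
\]
Let $X$ be the matrix with these $\nu$ eigenvectors as columns. Its rows $y_1,\ldots,y_\nu$ form the square matrix
\[
M=\diag(t^{-\phi_1},\ldots,t^{-\phi_\nu})\,(I+N_\nu+o(1)),
\]
where $N_\nu$ is the nilpotent Jordan block of size $\nu$. By \eqref{phi},
\[
M^{-1}=t^{1/h}\bigl((I+N_\nu)^{-1}e_\nu e_\nu^T+o(1)\bigr).
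\]
Consider the basis matrix $XM^{-1}$. Its rows $y_1,\ldots,y_\nu$ form the identity, and its rows $x_{ij}$ are $o(t^{1/h})$. Its row $y_0$ is
\[
(1+o(1))\,e_1^TM^{-1}=t^{1/h}\bigl((-1)^{\nu-1}e_\nu^T+o(1)\bigr).
\]
So $\cS_0$ is the coordinate subspace of $y_1,\ldots,y_\nu$, and the gap is as stated.

Finally, let the $q_i$ be the primes up to $\xi=(1-\varepsilon)\sqrt{n\log n}$, with $0<\varepsilon<1$ fixed. By the prime number theorem,
\[
\sum_iq_i+2\nu+1\sim\frac{\xi^2}{2\log\xi}\sim(1-\varepsilon)^2n,\qquad \log h\sim\xi .
\]
Hence $\alpha_n\le1/h$ for large $n$. Letting $\varepsilon\to0$ and using \eqref{landau} completes the proof.
\end{proof}

In this example the selected eigenvalues move by $o(t)$, and by Theorem~\ref{main}(d) the $i$th eigenvector converges with gap $O(t^{1/q_i})$. Their span nevertheless converges only like $t^{1/(q_1\cdots q_\nu)}$. So in the nongeneric case the rate for a sum of subspaces of different orders cannot be inferred by taking the slowest rate of the summands.

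\section{Conclusions}\label{seccon}
The invariant subspace expansion of \cite{Xu23} extends to every perturbation $D$ and every rational order $\theta>0$, once the Lidskii pencil is replaced by the reduced polynomial $\cL$. The defect $\delta$ bounds the growth of the spectral projector and the number of terms that determine the limit. For orders $1/\rho$, under condition \eqref{cond}, the subspace converges with gap $O(t)$ if only complete cycles are selected, and at the exact rate $t^{1/\eta}$ otherwise. In general, the worst exponent in dimension $n$ is $\exp(-(1+o(1))\sqrt{n\log n})$.

Two limitations remain. For $\delta>0$, the leading pair $(Q,\Omega)$ comes from a finite reduction and not from a closed formula in the entries of $D$. Outside the setting of Theorem~\ref{rate}, we have bounds for the convergence exponent but no closed formula for it.

\end{document}
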